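# Entropy versus distance and gapless solutions in random hypergraph bicoloring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the entropy $s(d)$ of the solutions at distance $d$ from a given solution of the bicoloring problem on random $K$-uniform hypergraphs of degree $L$. Deep in the clustered phase, a typical solution sees a gap in this curve. We ask at which degree the same becomes true of every solution. For large $K$ the answer is a new threshold, $L_g\simeq\sqrt{L_rL_s/2}$, where $L_r$ and $L_s$ are the rigidity and SAT/UNSAT thresholds. In the first part we prove that above $L_g$ every solution sees a gap. In the second part we prove that below $L_g$ the gapless solutions have entropy $(1-L^2/L_g^2+o(1))\ln2$. When $L$ is a fixed fraction of $L_g$, the same entropy is carried by solutions whose curve increases all the way to $d=1/2$, at any resolution polynomial in $1/K$, and which nevertheless lie in small frozen clusters.

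## I. INTRODUCTION AND MOTIVATIONS

Random constraint satisfaction problems are a standard test of the idea that the difficulty of a search problem can be read from the geometry of its solutions. As constraints are added, the solutions split into clusters, the dominant clusters freeze, and finally all solutions disappear. Algorithms, however, usually return atypical solutions. One therefore needs a way of looking at the geometry from one given solution.

Dall'Asta, Ramezanpour and Zecchina [1] did this for hypergraph bicoloring. They estimated the entropy $s(d)$ of the solutions at distance $d$ from the output of an algorithm, and took the first maximum of the curve as the entropy of the surrounding cluster. They also reported that the decreasing part of the curve was hard to observe. Must it be there? More precisely, up to which degree is there a solution whose curve has no gap, or even increases all the way to $d=1/2$?

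We answer this question rigorously for large $K$. The threshold lies at the geometric mean of the rigidity threshold and half the SAT/UNSAT threshold, a scale far from both. We also count the exceptional solutions and show that they can be frozen. An increasing curve $s(d)$ therefore does not certify a large cluster.

Section II reviews earlier work and explains the new scale informally. Section III defines the problem and states the theorem. The upper bound is proved in Section IV. Gapless solutions are constructed in Section V, and their curve is computed in Section VI. Section VII contains concluding remarks. Two technical lemmas are proved in the appendices.

## II. GEOMETRY OF SOLUTIONS AND EMPTY SHELLS

For large $K$, the rigidity and SAT/UNSAT transitions occur at degrees
$$L_r\simeq2^{K-1}\ln K,\qquad L_s\simeq K2^{K-1}\ln2 .$$
See [1,2] for the cavity computations and [3,4,5] for proofs in closely related ensembles.

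The curve $s(d)$ is a zero-temperature Franz–Parisi potential [6], also called the local entropy. Two kinds of rigorous results concern its gaps.

- From about $L_r$ on, *almost every* solution is surrounded by an empty shell [7]. Sharper shattering results for $K$-SAT appear in [8]. These arguments allow exponentially many exceptions.
- From about $L_s/2$ on, some distances occur between no two solutions, so *every* solution sees a gap. This first moment bound was given for $K$-SAT in [9,10], and the computation for bicoloring is analogous.

To our knowledge, the existence of gapless solutions was undecided in the whole range between these two scales.

For the binary perceptron, replica computations have linked the loss of monotonicity of the local entropy to the failure of algorithms [11,12]. As discussed in [13], this suggests that a problem is easy precisely when some solution has a monotone curve. Known barriers for local algorithms in NAE-SAT [14] and for low-degree algorithms in $K$-SAT [15] lie within a logarithmic factor of the rigidity scale. The threshold found here exceeds that scale by a factor of order $\sqrt{K/\ln K}$.

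The following heuristic explains its value. Let $h$ be the binary entropy and put $c=2^{1-K}L/K$. A random configuration is a solution with probability about $e^{-Nc}$. So solutions unrelated to the reference point appear beyond the distance $d_0$ defined by $h(d_0)=c$.

Shorter distances must be filled by a chain of nearby solutions. A small step $\delta$ along the chain forbids a new fraction $K\delta\,2^{1-K}$ of the possible hyperedges. The whole chain therefore costs an entropy $cKd_0$. This is paid from the entropy $\ln2$ of the reference point, so the threshold should be at $cKd_0=\ln2$.

Several tools in the proof come from earlier work. First moment bounds on many solutions at once were used in [14,15,16]. Weighted second moments are due to Achlioptas and Peres [17]. Our weights are pairwise independent distributions on satisfying assignments, as in [18]. The transfer from a planted ensemble follows [7].

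## III. DEFINITION OF THE PROBLEM AND MAIN RESULT

There are $N$ variables with $L$ half-edges each, and $M=\alpha N$ constraints with $K$ slots each, where $\alpha=L/K$. Half-edges are matched to slots uniformly at random, so constraint $a$ receives a tuple $\partial a\in[N]^K$. A configuration $\sigma\in\{0,1\}^N$ is a *solution* if no $\partial a$ is monochromatic.

"With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $K$ and $L$. The hypergraph is simple with probability bounded away from zero, so the results also hold for uniform simple hypergraphs.

Let $d(\sigma,\tau)$ be the Hamming distance divided by $N$. For $d\in\{0,1/N,\dots,1\}$ put
$$s_\sigma(d)=\frac1N\ln\#\{\text{solutions }\tau:\ d(\sigma,\tau)=d\}.$$
A solution $\sigma$ is *gapless* if $s_\sigma(d)\ge0$ for every such $d$. It is *increasing at resolution $r$* if $s_\sigma(d')>s_\sigma(d)$ whenever $d+r\le d'\le1/2$.

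*Clusters* are the connected components of the solution set under single flips. The *whitening* of $\sigma$ repeatedly marks a variable whose flip would violate no constraint that is still free of marks. Variables that are never marked are constant on the cluster of $\sigma$, since none of them can be the first to flip.

Define
$$L_g=2^{K-1}\sqrt{\tfrac{\ln2}{2}\,K\ln K}\simeq\sqrt{L_rL_s/2},\qquad\lambda=L/L_g. \tag{1}$$

**Theorem.** *Fix $0<\varepsilon<1/2$ and $C\ge2$. For all sufficiently large $K$, the following statements hold w.h.p.*

*(a) If $\lambda\ge1+\varepsilon$, then every solution $\sigma$ has $s_\sigma(d)=-\infty$ for at least $\lfloor N/(K\ln K)\rfloor$ consecutive values of $d$ in $(0,1/2)$.*

*(b) If $\lambda\le1-\varepsilon$, then the number of gapless solutions lies between $2^{N(1-\lambda^2-\varepsilon)}$ and $2^{N(1-\lambda^2+\varepsilon)}$.*

*(c) If $\varepsilon\le\lambda\le1-\varepsilon$, then at least $2^{N(1-\lambda^2-\varepsilon)}$ gapless solutions are increasing at resolution $K^{-C}$ and have at most $N/K$ variables marked by whitening.*

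A gap as in (a) excludes an increasing curve, so $L_g$ is the threshold for both properties.

We use the following conventions. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $K\to\infty$ with $\varepsilon$ and $C$ fixed, except that the exponent in $N^{O(1)}$ may depend on $K$ and $L$. A quantity is *negligible* if it is eventually smaller than every power of $1/K$. For a set of variables, $|A|$ is its cardinality divided by $N$, which we call its density. Prescribed densities are rounded to multiples of $1/N$, and no estimate is sensitive to this.

The uniform measure on $[N]^K$ is $\mu$, and $\mathcal M(\tau)$ is the set of tuples that are monochromatic under $\tau$. We put
$$u=\frac1{K\ln K},\qquad\rho=\frac{\ln^2K}{K},\qquad c=2^{1-K}\alpha=\lambda c_g,\qquad c_g=\sqrt{\frac{\ln2\,\ln K}{2K}}.$$
Let $h^{-1}$ take values in $[0,1/2]$. For $\lambda$ in a compact subset of $(0,\infty)$ we have $h^{-1}(c)=(2+o(1))c/\ln K$, and hence
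$$cK\,h^{-1}(c)=(\lambda^2+o(1))\ln2. \tag{2}$$

## IV. THE COST OF FILLING THE GAP: A LARGE DEVIATION BOUND

### A. Two estimates

**Lemma 1.** *Let $\varphi\ge0$ be a function on $[N]^K$ that depends only on the cells of the entries, for some partition of $[N]$ into a bounded number of cells. Then*
$$\mathbb E\prod_a\varphi(\partial a)\le N^{O(1)}\Big(\int\varphi\,d\mu\Big)^M.$$

*Proof.* The cells read on the slots are distributed as independent draws conditioned on having exactly their expected counts. This event has probability at least $N^{-O(1)}$. ∎

The next lemma shows that no arrangement of solutions covers a set of distances more cheaply than the chain of Section II.

**Lemma 2.** *Let $\tau_1,\dots,\tau_n$ be configurations at distances $d_1\le\dots\le d_n$ from $\sigma$. Let $\mathcal M_z$ be the set of tuples on which some $\tau_j$ is identically $z$. Then*
$$\mu(\mathcal M_0)+\mu(\mathcal M_1)\ge2^{1-K}\Big[1+\sum_{j<n}\big(1-(1-d_{j+1}+d_j)^K\big)\Big].$$

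*Proof.* Let $S$ and $A_j$ be the zero sets of $\sigma$ and $\tau_j$. Put $p_j=|A_j\cap S|$ and $q_j=|A_j\setminus S|$, so that $d_j=|S|-p_j+q_j$.

We first compress the sets. Condition on which positions of a random tuple fall in $S$, say $k$ of them, and on the entries outside $S$. These entries leave a set $J$ of indices $j$ for which the tuple can still lie in $A_j^K$. The conditional probability of $\mathcal M_0$ is at least $\max_{j\in J}(p_j/|S|)^k$, with equality if the sets $A_j\cap S$ are nested. Replacing these sets by initial segments of $S$ therefore does not increase $\mu(\mathcal M_0)$. We then do the same outside $S$.

After compression, $|\bigcap_{j\in J}A_j|=\min_Jp_j+\min_Jq_j$. Consider the tent functions
$$\theta_j(x)=\big(|A_j|-|x-d_j|\big)_+=\min\big(2p_j+x-|S|,\ 2q_j-x+|S|\big)_+ .$$
The function $\min_J\theta_j$ is a tent of height $|\bigcap_JA_j|$. Hence $\frac K2\int\min_J\theta_j^{K-1}dx=\mu(\bigcap_JA_j^K)$. By inclusion–exclusion, the original sets satisfy
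$$\mu(\mathcal M_0)\ge\frac K2\int_{\mathbb R}\max_j\big(|A_j|-|x-d_j|\big)_+^{K-1}dx .$$

Exchanging the colors gives the same bound for $\mathcal M_1$, with $1-|A_j|$ in place of $|A_j|$. Add the two bounds, choose in both the $d_j$ nearest to $x$, and use convexity:
$$\mu(\mathcal M_0)+\mu(\mathcal M_1)\ge K\int_{\mathbb R}\Big(\tfrac12-\min_j|x-d_j|\Big)_+^{K-1}dx.$$
This integral equals the stated expression. ∎

We also need an elementary identity. If $A,A'$ are color classes of two configurations at distance $\Delta$, then
$$2|A\cap A'|=|A|+|A'|-\begin{cases}\Delta&\text{for equal colors,}\\1-\Delta&\text{for different colors.}\end{cases} \tag{3}$$

### B. Counting reference points

Let $\lambda\ge\varepsilon$ and $c_-=\min(c,2c_g)$. Put
$$R=h^{-1}\big((1-2Ku)c_-\big),\qquad n=\lfloor R/u\rfloor .$$
Since $cK>\ln2$, Lemma 1 shows that w.h.p. every color class $A$ of every solution satisfies
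$$|A|^K\le K2^{1-K}. \tag{4}$$

A *ladder* is a sequence $(\sigma,\tau_1,\dots,\tau_n)$ in which every $\tau_j$ satisfies (4) and $d_j=d(\sigma,\tau_j)$ lies in $((j-1)u,ju]$. Given (4), any $\sigma$ without a gap as in (a) starts a ladder of solutions. We bound the expected number of such ladders.

Join $\tau_i$ and $\tau_j$ when their distance is at most $\rho$, and let $r$ be the number of components. Choose a spanning forest, then its roots, then the other vertices. Up to a factor independent of $N$, the number of ladders with $r$ components is at most
$$\exp N\big[\ln2+r\,h(R)+n\,h(\rho)\big]. \tag{5}$$
Here $n\,h(\rho)=O(R\ln^4K)=o(1)$.

Now apply Lemma 2 to each component. Two kinds of overlap must be subtracted.

- Tuples that are all $0$ in $\tau_i$ and all $1$ in $\tau_j$ have measure at most $(2R)^K$.
- If $\tau_i,\tau_j$ lie in different components, tuples that are all $z$ in both have measure at most $K2^{1-K}e^{-K\rho/2}$, by (3) and (4).

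Summed over $i,j$, both are negligible multiples of $2^{-K}$.

Put $\phi_j=1-(1-d_{j+1}+d_j)^K$. Then $\phi_j\le2Ku$ and
$$\sum_{j<n}\phi_j\ge(1-Ku)K(d_n-d_1)=(1-o(1))KR.$$
In Lemma 2, each component contributes $1$, and each index that is not last in its component contributes at least $\phi_j$. Therefore
$$\alpha\,\mu\Big(\bigcup_j\mathcal M(\tau_j)\Big)\ge c_-\big[r(1-2Ku)+(1-o(1))KR\big]. \tag{6}$$

The terms in $r$ in (5) and (6) cancel, by the choice of $R$. By Lemma 1 and (2), the expected number of ladders of solutions is at most
$$2^{N(1-\min(\lambda,2)^2+o(1))}.$$
Markov's inequality proves (a) and the upper bound in (b). For $\lambda<\varepsilon$ that upper bound is trivial.

## V. GAPLESS SOLUTIONS: CONSTRUCTION

From now on $\lambda\le1-\varepsilon$ and $\zeta=K^{-4C-10}$.

### A. A weighted second moment

We use one lemma twice, so we state it for a slightly more general ensemble. The variables are divided into a fixed number of classes $i$, of densities $\pi_i$. Each constraint has a type $y=(y_1,\dots,y_K)$ that prescribes the classes of its slots, and there are $m_yN$ constraints of type $y$. The $L\pi_iN$ half-edges of class $i$ are matched uniformly to equally many slots of that class.

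Let $\nu$ be a law on a finite set $X$, with entropy $H(\nu)$. A *labeling* is a map $x:[N]\to X$ with empirical law $\nu$ on every class. Each type has a set $F_y\subset X^K$ of forbidden words. For a family $\omega=(\omega_i)$ of couplings of $\nu$ with itself, put
$$\Lambda=\sum_ym_y\,\nu^K(F_y),\qquad I(\omega)=\sum_i\pi_i\,\mathrm{KL}(\omega_i\|\nu\otimes\nu),$$
$$J(\omega)=\sum_ym_y\,(\omega_{y_1}\otimes\dots\otimes\omega_{y_K})(F_y\times F_y).$$

**Lemma 3.** *Suppose that all $\pi_i$ and all atoms of $\nu$ are at least $\zeta$, that $\nu^K(F_y)\le\zeta^{100}$ for all $y$, that $\Lambda\le1$, and that*
$$J(\omega)\le(1-\zeta)I(\omega)+\zeta^{100}\quad\text{for all }\omega. \tag{7}$$
*Then there are weights $\psi_y$ on $X^K$, zero on $F_y$ and within $\zeta$ of $1$ elsewhere, with the following properties. Put $\Psi(x)=\prod_a\psi_{y(a)}(x_{\partial a})$ and $Z=\sum_x\Psi(x)$.*

*(i) The measure $\psi_y\nu^K$ is a probability law whose coordinates are pairwise independent with law $\nu$.*

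*(ii) As $N\to\infty$, $\mathbb E\Psi(x)\to1$, and $Z/\mathbb EZ\to1$ in probability.*

*(iii) W.h.p., every set of labelings of total weight at least $Z/2$ contains at least $e^{N(H(\nu)-\Lambda-\zeta)}$ labelings of positive weight.*

The proof is in Appendix A. Pairwise independence removes the usual constant factor from the second moment, so no sharp threshold theorem is needed.

### B. The case of short distances

Put
$$c_+=\max(c,\varepsilon c_g),\qquad d_0=h^{-1}(c_+),\qquad\kappa=u/d_0,\qquad\beta=K^{-1.1},$$
$$T=\lceil(d_0+2u)/\beta\rceil,\qquad\ell=\lceil\log_2(1/\zeta)\rceil .$$
Both $d_0$ and $\kappa$ are $K^{-1/2+o(1)}$.

A label consists of a color and a part. The colors define a configuration $\sigma$, and each part is split equally between the two colors. The parts are the following.

- *Blocks* $W_1,\dots,W_T$, each of density $\beta$.
- Further *blocks* $Y_i$ and $Y_i'$ for $1\le i\le\ell$, of densities $\beta$ and $\beta(1+2^{-i})$.
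- A *reservoir* $U_0$ of density $u$, and a reservoir $U_B$ for each block $B$. The latter has density $\kappa|B|$, except that $U_{W_1}$ has density $u+\kappa\beta$.
- The *bulk*, which contains the remaining variables.

This defines $\nu$. The non-bulk variables have density $w=(1+o(1))d_0$. The reservoirs and the blocks $Y_i,Y_i'$ together have density at most $4u$.

A *pattern* $P$ is a set of blocks of one of two kinds. It is either empty, or it consists of $W_1,\dots,W_t$ for some $t\ge1$ together with exactly one of $Y_i,Y_i'$ for each $i$. For the empty pattern we set $t=0$. The number of patterns is polynomial in $K$.

Let $\tau_P$ be $\sigma$ with the blocks of $P$ flipped. Let $Q_P$ be the subcube obtained from $\tau_P$ by freeing $U_0$ and the reservoirs $U_B$ with $B\in P$.

For $P\ne\emptyset$, the offsets $b=d(\sigma,\tau_P)$ run through all multiples of $\xi=\beta2^{-\ell}\le\zeta$ between
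$$b_-=(\ell+1)\beta=o(u)\qquad\text{and}\qquad b_+=(T+\ell+1)\beta-\xi\ge d_0+2u .$$
The free variables of $Q_P$ then have density $2u+\kappa b$. The blocks $Y_i,Y_i'$ make the offsets finely spaced while keeping distinct subcubes at distance at least $\beta$. Together, the subcubes contain points at every distance in $[0,b_+]$ from $\sigma$.

Let $F_P$ be the set of tuples that are monochromatic at some point of $Q_P$, and let $F=\bigcup_PF_P$. Membership depends only on the labels, so $F$ is also a set of words.

For any interval $\mathcal T$ of $j+1$ consecutive values of $t$,
$$\mu\Big(\bigcup_{P:\,t\in\mathcal T}F_P\Big)\le2^{1-K}(1+4u)^K(1+jK\beta). \tag{8}$$
To see this, treat all reservoirs and all $Y_i,Y_i'$ as free. The variables that can take color $z$ at stage $t$ then have a density $p\in[\frac12,\frac12+2u]$ that does not depend on $t$. Each further stage adds tuples of measure at most $p^K-(p-\beta/2)^K\le p^KK\beta$.

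We apply Lemma 3 with a single class. By (8) and (2),
$$\Lambda\le\big(\max(\lambda,\varepsilon)^2+o(1)\big)\ln2 . \tag{9}$$
Only (7) needs an argument. Let $\Delta$ be the probability under $\omega$ that the two colors differ. In a forbidden word all bulk labels have the same color, so
$$J(\omega)\le c\big[(1-\Delta+4w)^K+(\Delta+4w)^K\big].$$
This is negligible if $5w\le\Delta\le1-5w$. Otherwise $I(\omega)\ge\ln2-h(\Delta)=\ln2-o(1)$, while $J(\omega)\le\Lambda$. So (7) follows from (9).

Whenever $\Psi(x)>0$, every point of every $Q_P$ is a solution.

### C. The case of long distances

Fix a labeling $x$, and let $\mathbb P_x$ be the law of the hypergraph reweighted by $\Psi(x)$. This is the planted ensemble. Given the labels read on the slots, it is an ensemble as in Section V A, whose classes are the labels.

Under $\mathbb P_x$ the types of the constraints are independent with law $\psi\nu^K$, conditioned on the total label counts. By Lemma 3(ii), the conditioning event has probability at least $N^{-O(1)}$. So w.h.p. $m_y\le(1+2\zeta)\alpha\,\nu^K(y)$ for all $y$.

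Fix $d\le1/2$ with $h(d)\ge c_++\sqrt\zeta$. We apply Lemma 3 again, with new labels *keep*, *flip* and *free* of probabilities $1-d-\zeta$, $d$ and $\zeta$. A word is forbidden if its non-free slots all have the same color after the flips. For each type this has probability at most $2(1-d_0)^K$, which is negligible. The new value of $\Lambda$ is at most $c+O(K\zeta)$.

Given $\omega$, let $\Delta$ be the probability, averaged over the classes, that exactly one of the two copies is flipped. Both resulting colorings are balanced, so
$$J(\omega)\le(1+2\zeta)\,c\big[(1-\Delta+4\zeta)^K+(\Delta+4\zeta)^K\big].$$
Fano's inequality and the concavity of $h$ give $I(\omega)\ge h(d)-h(\Delta)$.

If $\rho\le\Delta\le1-\rho$, then $J$ is negligible. By symmetry it remains to treat $\Delta\le\rho$. There we claim that
$$c_+(1-\Delta)^K+h(\Delta)\le c_++\zeta .$$
For $\Delta\le1/K$, use $(1-\Delta)^K\le1-K\Delta/2$ and $h(\Delta)-c_+K\Delta/2\le e^{-c_+K/2}$. For $1/K\le\Delta\le\rho$, use $c_+/e+h(\rho)\le c_+$.

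It follows that $J\le I-\sqrt\zeta+O(K\zeta)$. Since $I\le\ln3$, this gives (7).

Lemma 3(iii) now provides at least $e^{N(h(d)-c-O(K\zeta))}$ subcubes of solutions. Each meets every distance in $[d,d+\zeta]$, and a given solution lies in at most $e^{Nh(\zeta)}$ of them. Take a grid of values of $d$ with spacing $\zeta/2$. We conclude that, w.h.p. under $\mathbb P_x$,
$$s_\sigma(d)\ge h(d)-c-\sqrt\zeta\ge0\qquad\text{for }h^{-1}(c_++\sqrt\zeta)\le d\le\tfrac12 . \tag{10}$$

This range overlaps $[0,b_+]$, and $s_\sigma(1-d)=s_\sigma(d)$. Hence $\sigma$ is gapless w.h.p. under $\mathbb P_x$.

### D. Back to the uniform ensemble

Consider any property of the hypergraph and $x$ that is invariant under renaming the variables and holds w.h.p. under $\mathbb P_x$. The labelings that fail it carry a vanishing fraction of $\mathbb EZ$. By Markov's inequality and Lemma 3(ii), the other labelings carry weight at least $Z/2$ w.h.p.

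Each $\sigma$ comes from at most $e^{N(H(\nu)-\ln2)}N^{O(1)}$ labelings. By Lemma 3(iii) and (9), the property therefore holds for at least
$$e^{N(\ln2-\Lambda-2\zeta)}\ge2^{N(1-\lambda^2-\varepsilon)}$$
distinct solutions $\sigma$. This completes the proof of (b). It also reduces (c) to a statement about $\mathbb P_x$.

## VI. ENTROPY VERSUS DISTANCE FROM A GAPLESS SOLUTION

In this section $\lambda\ge\varepsilon$, so $c_+=c=K^{-1/2+o(1)}$. We show that the solutions already constructed account for the whole curve.

Lemma 1 and Lemma 3(ii) give
$$\mathbb P_x(\text{no constraint lies in }\mathcal E)\le N^{O(1)}e^{-N(1-\zeta)\alpha\mu(\mathcal E\setminus F)} \tag{11}$$
for every set $\mathcal E$ of tuples defined by a bounded partition of the variables. We call $\alpha\mu(\mathcal M(\tau)\setminus F)$ the *cost* of $\tau$. We call $\tau$ *near* if $d(\tau,\tau_P)<\rho$ for some pattern $P$, and *far* otherwise.

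### A. Far solutions

Let $\gamma\ge1/2$ be the density of the larger color class of $\tau$, so that $\mu(\mathcal M(\tau))\ge\max(\gamma^K,2^{1-K})$. If $\rho\le d(\tau,\tau_P)\le1-\rho$, then (3) gives
$$\mu(\mathcal M(\tau)\cap F_P)\le4(\gamma-\rho/2+4u)^K\le4\gamma^Ke^{-K\rho/3}. \tag{12}$$

This applies to every pattern when $\tau$ is far and $d(\sigma,\tau)\le1/2$. Such a $\tau$ therefore has cost at least $(1-\zeta)c$. By (11) and Markov's inequality, w.h.p. there are at most $e^{N(h(d)-c+3\zeta)}$ far solutions at each distance $d\le1/2$.

### B. Near solutions and whitening

**Lemma 4.** *W.h.p. under $\mathbb P_x$, every near solution is within distance $\zeta$ of some $Q_P$, and the whitening of $\sigma$ marks fewer than $\zeta N$ variables outside $U_0$.*

The proof is in Appendix B. Since $u+\zeta<1/K$, the lemma gives the statement on whitening in (c).

### C. The shape of the curve

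Let $\Phi(a,v)=v\,h(a/v)$ for $0\le a\le v$, and $\Phi=-\infty$ otherwise. On $[0,1/2]$ define
$$g_0(d)=\Phi(d,u),\qquad g_1(d)=\max_{b_-\le b\le b_+}\Phi(d-b,\,2u+\kappa b),\qquad g_2(d)=h(d)-c,$$
and put $G=\max(g_0,g_1,g_2)$. We first show that
$$G(d')-G(d)\ge(d'-d)^2/K\qquad\text{for }0\le d\le d'\le\tfrac12 . \tag{13}$$

*The function $g_0$.* On $[u/4,u]$ we have $g_1>g_0$. Indeed, take $b=b_-=o(u)$ and use $2h(a/2)>h(a)$ for $a\in[1/4,1]$. So $g_0$ attains the maximum only for $d<u/4$, where its slope is at least $\ln3$.

*The function $g_1$.* Put $d_1=d_0+u$. We have $g_1\le4u\ln2$, whereas $g_2(d_1)\ge(\frac12-o(1))u\ln K$. So $g_1$ attains the maximum only for $d<d_1$.

Since $\Phi$ is jointly concave, $g_1$ is concave. It satisfies $g_1(d_1)\le(2u+\kappa d_1)\ln2$, and it takes the value $(2u+\kappa b_+)\ln2$ at a point of $[b_+,b_++2u]$. As $b_+-d_1\ge u$, its slope to the left of $d_1$ is at least $\kappa\ln2/3$.

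*The function $g_2$.* Its slope is at least $2(1-2d)$.

These comparisons, together with $g_1(b_-)=0<g_0(b_-)$, also show that $G$ is continuous. Its right derivative is everywhere at least $(1-2d)/K$. Integrating gives (13).

Next we show that, w.h.p. under $\mathbb P_x$,
$$s_\sigma(d)\ge G(d)-\sqrt\zeta\quad(d\le\tfrac12),\qquad s_\sigma(d)\le G(d+\zeta)+\sqrt\zeta\quad(d\le\tfrac12-\zeta). \tag{14}$$

For the lower bound, $Q_\emptyset$ supplies $g_0$, and (10) with gaplessness supplies $g_2$. For $g_1$, move the maximizing $b$ to an adjacent multiple of $\xi$ at which $\Phi$ is finite. This is possible because the condition $0\le d-b\le2u+\kappa b$ defines an interval longer than $\xi$, and $b_\pm$ are multiples of $\xi$. The move changes $\Phi$ by $O(\xi\ln(1/\xi))$, and the corresponding $Q_P$ supplies the solutions.

For the upper bound, the far solutions were counted in Section VI A. A near solution at distance $d$ is within $\zeta$ of a point of some $Q_P$, and that point is at distance at most $d+\zeta$ from $\sigma$. Since $G$ is increasing, there are at most $N^{O(1)}e^{N(G(d+\zeta)+h(\zeta))}$ such solutions.

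Finally, let $d+K^{-C}\le d'\le1/2$. By (13) and (14),
$$s_\sigma(d')-s_\sigma(d)\ge\frac{(K^{-C}-\zeta)^2}{K}-2K^{-2C-5}>0.$$
Together with Section V D, this proves (c). ∎

## VII. CONCLUSION

We have located, for large $K$, the degree at which every solution of the bicoloring problem becomes surrounded by an empty shell. Typical solutions acquire such a shell near $L_r$, and the first moment bound gives a shell common to all solutions from $L_s/2$ on. The last gapless solutions disappear at the geometric mean of these two degrees, and their entropy vanishes along the parabola $(1-L^2/L_g^2)\ln2$.

The solutions in part (c) show a limit of reading the cluster entropy from $s(d)$. Their clusters have entropy at most $(\ln2)/K$. Yet at resolution $K^{-C}$ their curve keeps rising until it reaches $\ln2-o(1)$, because it passes through many well separated clusters at finely spaced distances. If algorithms for bicoloring stop near the rigidity scale, as the results [14,15] for related models suggest, then the existence of an increasing curve is not a criterion for tractability.

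We have proved nothing about algorithms, nor about the small values of $K$ simulated in [1]. We also leave open whether, up to $L_g$, the resolution $K^{-C}$ can be replaced by one that tends to zero with $N$.

## APPENDIX A: THE WEIGHTED SECOND MOMENT

We prove Lemma 3.

### 1. The weights

Fix a type, drop its index, and put $\varphi=\nu^K(F)$. Let $\Pi$ be the orthogonal projection of $L^2(\nu^K)$ onto sums of functions of two coordinates. Its kernel is
$$\sum_{S\subset[K],\ \#S\le2}\ \prod_{k\in S}\Big(\frac{\mathbf 1\{x_k=x_k'\}}{\nu(x_k)}-1\Big),$$
which is at most $K^2\zeta^{-2}\le\zeta^{-4}$ in absolute value.

The map $p\mapsto\Pi((1+p)\mathbf 1_F)$ is therefore a contraction in the supremum norm, and its fixed point satisfies $\|p\|_\infty\le2\zeta^{-4}\varphi$. Put $\psi=(1+p)\mathbf 1_{F^c}$. Then $\Pi\psi=1$, which is (i).

Let $f=1-\psi$, so that $|f-\mathbf 1_F|\le2\zeta^{-4}\varphi$. For any coupling of two words $x,x'$ of law $\nu^K$,
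$$\mathbb Ef(x)f(x')\le\mathbb P(x\in F,\ x'\in F)+\zeta^{90}\varphi . \tag{A-1}$$
In particular, $\sum_ym_y\|f_y\|_2^2\le\Lambda+\zeta^{90}\le2$.

### 2. The exponent

Put $\Gamma(\omega)=\sum_ym_y\,\mathbb E_\omega f_y(x)f_y(x')$. Let $r_i$ be the norm of the conditional expectation operator of $\omega_i$ on functions of mean zero. Bounding it by the Hilbert–Schmidt norm and using Pinsker's inequality gives
$$r_i^2\le\zeta^{-2}\|\omega_i-\nu\otimes\nu\|_1^2\le2\zeta^{-3}I(\omega).$$

Since $\Pi f_y=0$, each term in the orthogonal decomposition of $f_y$ involves at least three coordinates. Hence
$$\Gamma(\omega)\le2\max_ir_i^3\le6\zeta^{-9/2}I(\omega)^{3/2}. \tag{A-2}$$

If $I\le\zeta^{12}$, this is at most $I/2$. If $I>\zeta^{12}$, then (A-1) and (7) give $\Gamma\le(1-\zeta)I+2\zeta^{90}$. In both cases
$$\Gamma(\omega)\le(1-\zeta/2)\,I(\omega). \tag{A-3}$$

### 3. The moments

We use the standard lattice local limit theorem in the following form. Let $S_N$ be a sum of order $N$ independent bounded vectors in $\mathbb Z^k$. Suppose they are drawn from finitely many laws, and that these laws and their frequencies converge. Suppose also that the differences within the supports of the limit laws of positive frequency generate $\mathbb Z^k$. Then $N^{k/2}\,\mathbb P(S_N=z)$ is approximated, uniformly in $z$, by the Gaussian density of covariance $\lim\mathrm{Cov}(S_N)/N$ at $(z-\mathbb ES_N)/\sqrt N$.

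By passing to subsequences we may assume that the $m_y$ converge. We take for $S_N$ the numbers of slots of each class that carry each label, omitting one label per class.

The lattice condition holds because $\nu^K(F_y)<\zeta$. Indeed, for each slot there must then be a word on the other slots all of whose extensions are allowed. The same follows for pairs of labels under $\nu\otimes\nu$.

For a fixed labeling, the slot labels are independent with law $\nu$, conditioned on $S_N$ being equal to its mean. Thus $\mathbb E\Psi(x)$ is the ratio of the probabilities of this event under the word laws $\psi_y\nu^K$ and $\nu^K$. By (i), $S_N$ has the same mean and covariance under both. Hence $\mathbb E\Psi(x)\to1$.

In the same way, for two labelings with joint empirical laws $\omega$,
$$\mathbb E\Psi(x)\Psi(x')\le e^{N\Gamma(\omega)}\,\frac{\widetilde{\mathbb P}_\omega(\mathcal A)}{\mathbb P_\omega(\mathcal A)} .$$
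Here $\mathbb P_\omega$ gives the slots of class $i$ independent pairs of law $\omega_i$. The law $\widetilde{\mathbb P}_\omega$ is its reweighting by the factors $\psi_y\otimes\psi_y$. The event $\mathcal A$ is that the pair counts equal their means under $\mathbb P_\omega$.

The ratio is at most $N^{O(1)}$, and the fraction of pairs with a given $\omega$ is at most $N^{O(1)}e^{-NI(\omega)}$. By (A-3), the pairs with $I(\omega)>N^{-3/4}$ contribute a vanishing amount to $\mathbb EZ^2/(\mathbb EZ)^2$.

For the remaining pairs, (A-2) bounds $N\Gamma(\omega)$ by a constant times $N^{-1/8}$, and $\omega_i\to\nu\otimes\nu$. By (i), the two laws then have the same limiting covariance. The denominator is evaluated at its mean, so the upper limit of the ratio is at most one. Thus $\mathbb EZ^2/(\mathbb EZ)^2\to1$, which proves (ii).

Finally, removing the conditioning as in Lemma 1 gives
$$\mathbb E\sum_x\Psi(x)^2\le N^{O(1)}e^{N(H(\nu)+\Lambda+\zeta^{90})}.$$
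By Cauchy–Schwarz, a set of weight at least $Z/2$ has at least $Z^2/(4\sum_x\Psi(x)^2)$ elements of positive weight. Since $Z\ge N^{-O(1)}e^{NH(\nu)}$ w.h.p., Markov's inequality gives (iii). ∎

## APPENDIX B: SOLUTIONS NEAR THE SUBCUBES

We prove Lemma 4. Up to a factor independent of $N$, there are at most $e^{Nh(\rho)}$ near configurations, and $h(\rho)=K^{-1+o(1)}$. By (11), w.h.p.
$$\text{every near solution has cost at most }K^{-0.9}. \tag{B-1}$$
Let $\tau$ be a near solution.

### 1. Balance and conflicts

Choose a pattern, with index $t$, whose configuration is within $\rho$ of $\tau$. Estimate (12) applies to all patterns whose index differs from $t$ by at least $2\rho/\beta$. By (8), the other patterns together forbid a measure $O(2^{-K}\ln^2K)$. So (B-1) forces $(2\gamma)^K=O(\ln^2K)$. Both colors of $\tau$ therefore have density $\frac12\pm O(\ln\ln K/K)$.

Call a set of $j\le3$ variables a *conflict* if they have the same $\tau$-color and no point of any $Q_P$ agrees with $\tau$ on all of them. A *completion* of a conflict is a tuple obtained by adding $K-j$ entries of that color, subject to two conditions. The added entries avoid a prescribed set of density $O(1/K)$. At least one of them is a bulk variable on which $\tau=\sigma$.

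Every completion lies in $\mathcal M(\tau)\setminus F$. Indeed, if it were monochromatic at a point of some $Q_P$, the bulk variable would force that point to agree with $\tau$ on the conflict.

By the balance estimate, a conflict has at least $K^{j-o(1)}2^{-K}N^{K-j}$ completions. The condition on the bulk removes a negligible fraction, since the other variables have density at most $w+\rho$. In each use below, the prescribed set makes the completions of distinct conflicts distinct. Thus
$$\theta N^j\text{ conflicts of size }j\text{ give cost at least }\theta\,K^{j-1/2-o(1)}. \tag{B-2}$$

### 2. The blocks follow a pattern

For a block $B$, let $B_z^+$ and $B_z^-$ be its flipped and unflipped variables of $\tau$-color $z$, where flips are relative to $\sigma$. One variable from each of these two sets forms a conflict. If both had density at least $\beta/10$, then (B-2) with prescribed set $B$ would give cost at least $K^{-0.7-o(1)}$. This contradicts (B-1).

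We also have $|B_z^+|+|B_{1-z}^-|=|B|/2\ge\beta/2$. It follows that either both sets $B_z^+$ or both sets $B_z^-$ have density at least $0.4\beta$. We call the block flipped in the first case and unflipped in the second.

Let $P$ be the set of flipped blocks. If $P$ is not a pattern, then one of the following occurs:

- some $W_{t+1}$ is flipped and $W_t$ is not;
- some $Y_i$ or $Y_i'$ is flipped and $W_1$ is not;
- both $Y_i$ and $Y_i'$ are flipped for some $i$;
- $W_1$ is flipped and, for some $i$, neither $Y_i$ nor $Y_i'$ is.

From each of the two or three blocks involved, choose a variable of $\tau$-color $0$ that is in the state of its block. These variables form a conflict. With the union of the blocks as prescribed set, (B-2) gives cost at least $K^{-0.8-o(1)}$, again a contradiction. So $P$ is a pattern.

### 3. The remaining deviations

Let $D$ be the set of non-free variables of $Q_P$ on which $\tau\ne\tau_P$. We have shown that
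$$\text{every block has density at least }0.4\beta\text{ of each color outside }D. \tag{B-3}$$

For $v\in D$ define a block $B(v)$. It is $B$ if $v\in B\cup U_B$, and $W_1$ if $v$ is in the bulk. Then $v$ forms a conflict with each variable of the same $\tau$-color in $B(v)\setminus D$. This is because, in every subcube, a block is flipped as a whole, $U_B$ can change only if $B$ is flipped, and the bulk never changes.

Suppose that $|D|>1/K$. Take $D'\subset D$ of density $1/K$, and use the conflicts with $v\in D'$ and prescribed set $D'\cup B(v)$. Then (B-2) gives cost at least $K^{-0.6-o(1)}$, a contradiction.

To exclude $\zeta\le|D|\le1/K$ we take a second union bound. It runs over all pairs $(P,D)$ in which $P$ is a pattern and $D$ is a set of non-free variables of $Q_P$ that has such a density and satisfies (B-3).

For each pair, consider $\tau_P$ flipped on $D$. Let $\mathcal E(P,D)$ be the set of completions of the conflicts just described, where the prescribed set consists of $D$, $B(v)$ and the free variables of $Q_P$. Each of these tuples has exactly one entry in $D$ and no free entry. They lie outside $F$, and the count leading to (B-2) gives
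$$\alpha\mu(\mathcal E(P,D))\ge|D|\,K^{0.4-o(1)} .$$

On the other hand, $h(|D|)\le|D|\ln(e/\zeta)=O(|D|\ln K)$. By (11), w.h.p. every set $\mathcal E(P,D)$ contains a constraint. For the pair obtained from $\tau$, that constraint would be violated by $\tau$. Hence $|D|<\zeta$, which is the first claim of the lemma.

### 4. Whitening

Suppose that the whitening of $\sigma$ marks at least $\zeta N$ variables outside $U_0$, and let $D$ consist of the first $\lceil\zeta N\rceil$ of them. Since $\zeta=o(\beta)$, condition (B-3) holds, so $\mathcal E(\emptyset,D)$ contains a constraint.

This constraint has exactly one variable $v$ in $D$ and none in $U_0$, and flipping $v$ in $\sigma$ violates it. When $v$ was marked, the constraint was still free of marks. This contradicts the whitening rule. ∎

## REFERENCES

[1] L. Dall'Asta, A. Ramezanpour and R. Zecchina, *Entropy landscape and non-Gibbs solutions in constraint satisfaction problems*, arXiv:0801.2890.

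[2] A. Braunstein, L. Dall'Asta, G. Semerjian and L. Zdeborová, *The large deviations of the whitening process in random constraint satisfaction problems*, arXiv:1602.01700.

[3] D. Achlioptas and C. Moore, SIAM J. Comput. **36**, 740 (2006).

[4] J. Ding, A. Sly and N. Sun, Commun. Math. Phys. **341**, 435 (2016).

[5] M. Molloy and R. Restrepo, *Frozen variables in random boolean constraint satisfaction problems*, arXiv:1209.4829.

[6] S. Franz and G. Parisi, J. Phys. I France **5**, 1401 (1995).

[7] D. Achlioptas and A. Coja-Oghlan, *Algorithmic barriers from phase transitions*, arXiv:0803.2122.

[8] C. Wang, Y. Yin, Y. Yu and Y. Zhang, *Single-variable connectivity in random k-SAT*, arXiv:2611.05981.

[9] H. Daudé, M. Mézard, T. Mora and R. Zecchina, *Pairs of SAT assignment in random Boolean formulæ*, arXiv:cond-mat/0506053.

[10] D. Achlioptas and F. Ricci-Tersenghi, *On the solution-space geometry of random constraint satisfaction problems*, arXiv:cs/0611052.

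[11] C. Baldassi, A. Ingrosso, C. Lucibello, L. Saglietti and R. Zecchina, Phys. Rev. Lett. **115**, 128101 (2015).

[12] C. Baldassi, C. Lauditi, E. M. Malatesta, G. Perugini and R. Zecchina, *Unveiling the structure of wide flat minima in neural networks*, arXiv:2107.01163.

[13] D. Barbier, A. El Alaoui, F. Krzakala and L. Zdeborová, *On the atypical solutions of the symmetric binary perceptron*, arXiv:2310.02850.

[14] D. Gamarnik and M. Sudan, SIAM J. Comput. **46**, 590 (2017).

[15] G. Bresler and B. Huang, *The algorithmic phase transition of random k-SAT for low degree polynomials*, arXiv:2106.02129.

[16] M. Rahman and B. Virág, Ann. Probab. **45**, 1543 (2017).

[17] D. Achlioptas and Y. Peres, J. Amer. Math. Soc. **17**, 947 (2004).

[18] P. Austrin and E. Mossel, Comput. Complexity **18**, 249 (2009).
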